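# The Price of Serializability in Distributed DP-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic concurrency control (OCC) distributes DP-means while preserving equivalence to a serial execution. We ask how much communication this guarantee requires of any protocol. Suppose that $N$ points are split evenly but adversarially among $P$ workers, and that every serial first pass opens at most $k$ clusters. If $r<\min(P,k)$ and $(N/k)^{1/r}\ge Cr^6$ for an absolute constant $C$, we prove that every serializable $r$-round protocol in dimension $16(r+1)$ sends $\Omega(k(N/k)^{1/r}/r^5)$ bits. OCC with growing epochs completes the first pass with at most $2k(N/k)^{1/r}$ expected proposals, so the exponent is exact. Online facility location behaves very differently. We reproduce its serial output in one round, with an expected number of proposals that is $O(P\log N)$ times the optimal cost, measured in facility prices.

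---

Pan, Gonzalez, Jegelka, Broderick and Jordan [1] distribute DP-means [2] and online facility location (OFL) [3] by letting workers propose centers and letting a master validate them. Their algorithms are **serializable**: each execution agrees with the serial algorithm on some ordering of the data. For iid data in well-separated clusters, they bound the expected number of proposals in a DP-means pass of $r$ equal epochs by $N/r$ plus the expected number of clusters.

One might hope to remove the dependence on $N$ altogether. A worker can summarize its points by at most $k$ local centers, and on well-separated data one round of such summaries suffices. Workers could also send sketches or hashes. The strongest applicable lower bound that we know, due to Braverman and Oshman [4], is about $kP^{1/r}$, which leaves this hope open.

We show that no choice of messages achieves it. With three workers and at most three clusters in $\mathbb R^{48}$, two rounds require $\Omega(\sqrt N)$ bits. With a third round the workers can take turns, and three points suffice. Our contributions are:

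1. A lower bound with the optimal exponent for serializable DP-means, on worst-case partitions in dimension $O(r)$, when there are fewer rounds than workers and clusters and $N/k$ is large enough.
2. Extensions to later iterations (when empty clusters are retained) and, in higher dimension, to a slightly relaxed threshold.
3. Protocols showing that restrictions on the rounds, the dimension and the partition are all needed.
4. An exact one-round protocol for OFL, which separates the two algorithms on the same data.

## 1 Serializable Protocols

The data are a multiset of $N$ points in $\mathbb R^d$, and each of $P$ workers holds $N/P$ of them. In each **round**, the workers simultaneously send messages to the master, who relays all of them to everyone for free. After the last round the master produces the output.

Public and private randomness are allowed, and local computation is unlimited. Each message comes from a finite prefix-free code determined by the earlier rounds and the public coins. The **cost** of a protocol is the expected total number of bits that the workers send on the worst input. An epoch of [1] is one round in which the messages are data points.

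Serial DP-means has a threshold $\lambda$ and starts with no centers. During a pass, it opens a center at each point that is farther than $\lambda$ from all current centers. It assigns every other point to the nearest current center. After the pass, each center moves to the mean of its cluster.

Call a subset of the data **separated** if its pairwise distances exceed $\lambda$, and call a maximal separated subset a **net**. The centers opened in the first pass form a net. Conversely, every net is opened by an ordering that lists it first. The data are **$k$-bounded** if every net has at most $k$ points.

We call a protocol **serializable** if, on every $k$-bounded input, the master outputs a net with probability at least $2/3$. The protocol may depend on $N,P,k,d$ and $\lambda$, and it may choose the serial order after seeing the data.

## 2 OCC with Few Epochs

### 2.1 DP-Means with Growing Epochs

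Our benchmark is OCC DP-means with a different schedule. Processing growing prefixes of a random order is a standard device [5, 6], closely related to sample-and-prune [7]. For $k\le N$, put $g=(N/k)^{1/r}$, $\tau_0=0$, and $\tau_t=g^{t-r}$ for $1\le t\le r$.

> **Algorithm 1.** Give each point an independent uniform timestamp in $(0,1]$. In round $t$, the workers propose the points with timestamps in $(\tau_{t-1},\tau_t]$ that are farther than $\lambda$ from all accepted centers. The master scans the proposals in uniformly random order and accepts each one that is still farther than $\lambda$ from all accepted centers.

### 2.2 Facility Location in One Epoch

Serial OFL opens a point at distance $\delta$ from the current centers with probability $\min(1,\delta^2/\lambda^2)$. Equivalently, it draws radii $\rho_i=\lambda\sqrt{U_i}$, with $U_i$ independent and uniform on $[0,1]$, and opens $x_i$ when the closed ball of radius $\rho_i$ about $x_i$ contains no center. Fix any serial order, with each worker knowing the positions of its own points, and take the $U_i$ to be public coins.

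> **Algorithm 2.** A worker proposes $(i,x_i)$ unless it holds an earlier point $x_j$ with $\|x_i-x_j\|+\rho_j\le\rho_i$. The master runs serial OFL on the proposals, in order, with the radii $\rho_i$.

## 3 Analysis of Rounds and Communication

Our main result applies to every protocol in the model of Section 1.

**Theorem 3.1 (Price of Serializability).** *There is an absolute constant $C$ with the following property. Let $1\le r<\min(P,k)$, let $P$ divide $N$, and suppose that $(N/k)^{1/r}\ge Cr^6$. Then every serializable $r$-round protocol in dimension $16(r+1)$ has cost at least*
$$\frac{k\,(N/k)^{1/r}}{C\,r^5}.$$
*For a suitable $\lambda$, this holds even when all coordinates are integers of $O(\log N)$ bits.*

The proof is in Appendices A and B. Each of $r+1$ workers holds a tight clump of points, indexed by the leaves of an $n$-ary tree of depth $r$. A root-to-leaf path is hidden by secret sharing, so that one worker's input is independent of it. Two points in different clumps are within $\lambda$ exactly when they leave this path at the same depth.

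There are only $r$ such depths and there are $r+1$ clumps. The size of every net therefore reveals whether the point at the end of the path is present. With much fewer than $n$ bits, the workers can follow the path by only one step per round, and they finish one round too late. Independent copies supply the factor $k$.

The argument uses only the number of centers in each copy. As a result, it survives two changes to the task.

**Theorem 3.2 (Robustness).** *Under the assumptions of Theorem 3.1 on $r,P,k,N$, the same cost is needed to solve either of the following tasks in $r$ rounds, with probability $2/3$ on every $k$-bounded input.*

1. *In dimension $16(r+1)$, output the centers after one or more complete iterations of serial DP-means. The protocol may choose the number of iterations and the order in each. A cluster that becomes empty keeps its center.*
2. *In a suitable dimension $O(r^5\log N)$, output a separated subset that has a point within $(1+\frac1{100r^2})\lambda$ of every data point.*

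**Optimality.** The following bound shows that the exponent cannot be improved. It is a form of the known analysis of random prefixes, and we prove it in Appendix C for completeness.

**Proposition 3.3.** *On every $k$-bounded input, Algorithm 1 outputs a net in $r$ rounds with at most $2k(N/k)^{1/r}$ proposals in expectation.*

For the integer inputs of Theorem 3.1, a proposal takes $O(r\log N)$ bits. The upper and lower bounds thus agree within a factor $O(r^6\log N)$, apart from $O(rP)$ bits that mark the ends of messages.

For example, suppose that $\log N\le P\le k\le\sqrt N$ and $d=\lceil\log N\rceil$, with coordinates of $O(\log N)$ bits. Then $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient to find a net at cost $k\log^{O(1)}N$.

The next proposition, also proved in Appendix C, explains the restrictions in Theorem 3.1.

**Proposition 3.4.** *On $k$-bounded data, a net can be found in $P$ rounds by sending at most $k$ points. It can also be found by sending at most $Pk$ points:*

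1. *in $k$ rounds;*
2. *in $9^d$ rounds;*
3. *in one round, if the data form clusters of diameter at most $\lambda$ at mutual distances greater than $\lambda$;*
4. *in two rounds, with the bound holding in expectation, if the partition is uniformly random.*

The hard inputs for Theorem 3.1 miss the separation condition in item 3 only narrowly. Their clumps have diameter at most $\lambda/(4N)$ and mutual distances at least $(1-\frac1{4N})\lambda$.

**Facility location.** The OCC versions of DP-means and OFL in [1] are almost the same algorithm. Nevertheless, OFL escapes the tradeoff. Let $J^*$ be the minimum over center sets $\mathcal C$ of the objective $\sum_i\operatorname{dist}(x_i,\mathcal C)^2+\lambda^2|\mathcal C|$.

**Theorem 3.5 (One-Round OFL).** *For every data set, even partition and prescribed order, Algorithm 2 outputs exactly the centers of serial OFL with the same coins. For every nonempty finite $\mathcal C\subset\mathbb R^d$, the expected number of proposals is at most*
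$$25\Big(\lambda^{-2}\sum_i\operatorname{dist}(x_i,\mathcal C)^2+P|\mathcal C|\big(2+\tfrac12\log_2(N/P)\big)\Big).$$
*In particular, it is $O(P\log N)\cdot J^*/\lambda^2$.*

The proof is in Appendix D. The hard inputs for Theorem 3.1 have $J^*\le(k+1)\lambda^2$. Fix $r$ and take $P=k=r+1$. On these inputs, OFL needs one round and $O(\log N)$ proposals, while DP-means needs $\Omega(N^{1/r})$ bits in $r$ rounds.

## 4 Related work

The closest lower bound is that of Braverman and Oshman [4]. They prove that $r$-round set disjointness, with $P$ players and a universe of size $k$, requires $\tilde\Omega(kP^{1/r}/r^4)$ bits on a blackboard. Representing the elements missing from each set by well-separated points transfers this bound to nets. It has the form of Theorem 3.1 when $P$ is about $N/k$, so that each worker holds only about $k$ points. For fixed $P$ and $k$, it does not grow with $N$. Theorem 3.1 obtains the full dependence on $N$ from $r+1$ workers, the fewest possible.

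The communication needed to approximate clustering objectives is studied by Chen, Sun, Woodruff and Zhang [11] and by Cohen-Addad, Wang, Woodruff and Zhou [12]. Those problems admit small summaries and do not require agreement with a serial run. Moustafa [13] reproduces a prescribed trajectory of an online DP-means variant by speculation and repair.

A net is a maximal independent set of a distance graph. Assadi, Kol and Zhang [10] prove a tradeoff for maximal independent sets of general graphs, with one player per vertex who sees its incident edges. Our setting has few workers, a small output, and edges determined by geometry.

Several of our tools are borrowed. Lemma A.1 follows the round elimination method of Alon, Nisan, Raz and Weinstein [8], including their use of independent decoys. Assadi and Khanna [9] developed that method into a framework and applied it to maximum coverage. Viola and Wigderson [15] study pointer jumping on trees in a different model. Our shares are a variant of Shamir's scheme [14], and Lemma A.2 combines conditional information cost [16] with message compression [17]. The new ingredient is a Euclidean configuration in which every net reveals the end of the hidden path, while the number of points grows by only a factor $n$ per round.

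## 5 Discussion

In the range of Theorem 3.1, proposing and validating data points is close to the best way to serialize the first pass of DP-means. The equal epochs of [1] can be improved substantially by letting them grow. After that change, more elaborate messages cannot improve the exponent.

Two questions remain open. First, on worst-case partitions with $P$ and $k$ large, the number of rounds needed to avoid a polynomial dependence on $N$ lies between $\Omega(d)$ and $9^d$, and we do not know its true growth. Second, we have not determined the exact tradeoff for randomly partitioned data whose clusters overlap.

## References

1. X. Pan, J. E. Gonzalez, S. Jegelka, T. Broderick, M. I. Jordan. Optimistic concurrency control for distributed unsupervised learning. arXiv:1307.8049, 2013.
2. B. Kulis, M. I. Jordan. Revisiting k-means: new algorithms via Bayesian nonparametrics. ICML 2012.
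3. A. Meyerson. Online facility location. FOCS 2001.
4. M. Braverman, R. Oshman. A rounds vs. communication tradeoff for multi-party set disjointness. FOCS 2017.
5. G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA 2012.
6. K. J. Ahn, G. Cormode, S. Guha, A. McGregor, A. Wirth. Correlation clustering in data streams. ICML 2015.
7. R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.
8. N. Alon, N. Nisan, R. Raz, O. Weinstein. Welfare maximization with limited interaction. FOCS 2015.
9. S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. arXiv:1801.02793, 2018.
10. S. Assadi, G. Kol, Z. Zhang. Rounds vs communication tradeoffs for maximal independent sets. arXiv:2209.09049, 2022.
11. J. Chen, H. Sun, D. P. Woodruff, Q. Zhang. Communication-optimal distributed clustering. arXiv:1702.00196, 2017.
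12. V. Cohen-Addad, L. Wang, D. P. Woodruff, S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.
13. S. Moustafa. EPOC: exact parallel online clustering. arXiv:2612.09859, 2026.
14. A. Shamir. How to share a secret. Communications of the ACM, 1979.
15. E. Viola, A. Wigderson. One-way multi-party communication lower bound for pointer jumping with applications. FOCS 2007.
16. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
17. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Transactions on Information Theory, 2010.

## A Lower bound for the hidden path game

Fix integers $r\ge1$, $w=r+1$ and $n\ge w$, and put $Q=100rwn$. The game has $w$ players and a master, who communicate as in Section 1.

The input $X_p$ of player $p\in[w]$ is a labeling of the complete $n$-ary tree of depth $r$. Nodes are strings over $[n]$. Internal nodes have labels in $\{0,\dots,Q-1\}$, and leaves have labels in $\{0,1\}$.

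To generate the inputs, draw $z\in[n]^r$, $a\in\{0,\dots,Q-1\}^r$ and $b\in\{0,1\}$ uniformly and independently. Write $\theta=(z,a,b)$. For every $p$, set
$$X_p(z_1\cdots z_{j-1})=(a_j+pz_j)\bmod Q\quad(1\le j\le r),\qquad X_p(z)=b.$$
All other labels of all players are independent and uniform. The master must output $b$.

Let $\mathcal D_j$ denote this distribution with depth $j$ in place of $r$, keeping $w,n,Q$ fixed. We use two immediate properties:

- Given $\theta$, the players' inputs are independent.
- Given $z$, each single input $X_p$ is a uniform labeling. In particular, $X_p$ is independent of $z$.

### A.1 One copy

**Lemma A.1.** *A $j$-round protocol whose messages all have exactly $\ell$ bits succeeds on $\mathcal D_j$ with probability at most $\frac12+j\sqrt{w\ell/n}$.*

*Proof.* For $j=0$, the output is independent of $b$. Let $j\ge1$, and fix the coins so that the success probability does not decrease.

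Let $M=(M_1,\dots,M_w)$ be the first-round messages, and let $T=(a_1,z_1)$. Write $s_p$ for the root label of $X_p$, and $X_{p,1},\dots,X_{p,n}$ for the subtrees below the root. Put $Y_p=X_{p,z_1}$. Then $Y=(Y_1,\dots,Y_w)$, together with $b$, follows $\mathcal D_{j-1}$ and is independent of $T$.

Given $(T,Y,b)$, the inputs are independent, and the law of $X_p$ depends only on $(T,Y_p)$. Hence
$$I(M;Y,b\mid T)\le\sum_p\big(H(M_p\mid T)-H(M_p\mid T,Y_p)\big)=\sum_pI(M_p;Y_p\mid T).$$
The pairs $T$ and $(s_p,z_1)$ determine each other, and $z_1$ is independent of $X_p$. The subtrees of $X_p$ are independent given $s_p$. Therefore
$$I(M_p;Y_p\mid T)=\frac1n\sum_{i=1}^nI(M_p;X_{p,i}\mid s_p)\le\frac{H(M_p)}n\le\frac\ell n.$$
By Pinsker's inequality, the joint law of $(T,M)$ and $(Y,b)$ is within total variation distance $\sqrt{w\ell/n}$ of the product of their laws.

Now define a $(j-1)$-round protocol on input $Y$. Draw $(T,M)$ publicly. Player $p$ privately draws $X_p$ from its conditional law given $(T,Y_p,M_p)$, choosing arbitrarily if this law is undefined. The players then run rounds $2,\dots,j$ of the original protocol, with $M$ as the first round.

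Each $M_p$ is a function of $X_p$. In the original experiment, the inputs therefore remain independent given $(T,M,Y,b)$, with exactly these conditional laws. So the simulation would be exact if $(T,M,Y,b)$ had its original joint law. Under the product law, the success probability falls by at most $\sqrt{w\ell/n}$. Induction completes the proof. ∎

### A.2 Many copies

We use the following theorem of [17]. Let $(V,V')$ be finite random variables. Using shared randomness independent of $V$, a sender who knows $V$ can send one prefix-free message from which the receiver computes a sample of the conditional law of $V'$ given $V$. The expected length of the message is $O(I(V;V')+1)$, with an absolute constant.

**Lemma A.2.** *Consider an $r$-round protocol on $m$ independent copies of $\mathcal D_r$ that sends $S$ bits in expectation. Suppose that, for each copy, it outputs the bit of that copy correctly with probability at least $0.65$. Then, for an absolute constant $C_1$,*
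$$n\le C_1r^4\,(S/m+r\log n).$$

*Proof.* Let $X^c$ and $\theta^c$ be the inputs and hidden variables of copy $c$, and let $\Theta=(\theta^1,\dots,\theta^m)$. Let $\omega$ be the public coins and $\Pi$ the transcript. The $X^c$ are independent given $(\Theta,\omega)$, so
$$\sum_cI(X^c;\Pi\mid\Theta,\omega)\le H(\Pi\mid\omega)\le S.$$
Choose $c$ whose term is at most $S/m$. Let $\omega'$ consist of $\omega$ and all $\theta^{c'}$ with $c'\ne c$. The chain rule gives
$$\iota:=I(X^c;\Pi\mid\omega')\le S/m+H(\theta^c)=S/m+O(r\log n).$$

We obtain a protocol for the single copy $X^c$ by treating $\omega'$ as public coins. Each player privately samples its inputs in the other copies. This is possible because those inputs are independent across players given $\omega'$.

Let $M_{t,p}$ be the message of player $p$ in round $t$. Let $\Pi_t$ denote all of round $t$, and $\Pi_{<t}$ the earlier rounds. Then
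$$\sum_{t,p}I(X^c_p;M_{t,p}\mid\Pi_{<t},\omega')\le w\sum_tI(X^c;\Pi_t\mid\Pi_{<t},\omega')=w\iota.$$
Fixing a transcript imposes a separate condition on each player's input and private coins. Thus, given $(X^c,\Pi_{<t},\omega')$, the messages of round $t$ are independent, and the law of $M_{t,p}$ depends only on $(X^c_p,\Pi_{<t},\omega')$.

We may therefore generate each $M_{t,p}$ by the theorem of [17], with fresh shared randomness. We apply it to the pair $(X^c_p,M_{t,p})$ conditioned on the current value of $(\Pi_{<t},\omega')$. This preserves the number of rounds and the joint law of the input and the decoded transcript. The expected total length becomes at most some $L=O(w\iota+rw)$.

Pad or truncate every message to $\ell=\lceil20L\rceil$ bits. By Markov's inequality, a truncation occurs with probability at most $0.05$. The resulting protocol succeeds with probability at least $0.6$. Lemma A.1 now gives $n\le100r^2w\ell=O(r^4(\iota+r))$. ∎

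## B Proof of the lower bounds for DP-means (Theorems 3.1 and 3.2)

Set
$$w=r+1,\qquad m=\lfloor k/w\rfloor,\qquad n=\big\lfloor(N/(2k))^{1/r}\big\rfloor.$$
For large $C$, we have $m\ge k/(2w)$ and $n\ge\frac14(N/k)^{1/r}\ge w$. Since $n^r\le N$, we also have $Q^r=N^{O(1)}$.

### B.1 From the game to nets

Consider one copy of the game. Say that it **wraps** if $a_j+wn\ge Q$ for some $j$. This has probability at most $rwn/Q=0.01$.

For each leaf $v\in[n]^r$, player $p$ forms a **record** $\xi=(p,y,\sigma)$, where
$$y=(v_1,\dots,v_{r-1},\,v_rX_p(v)),\qquad\sigma_j=X_p(v_1\cdots v_{j-1})\quad(1\le j\le r).$$
The **level** of the record is the least $j$ with $y_j\ne z_j$, or $r+1$ if $y=z$. Each player has a record of level $r+1$ if and only if $b=1$. If the copy does not wrap, then
$$\sigma_j=a_j+pz_j\quad\text{for every }j\le r\text{ that is at most the level of }\xi.\tag{1}$$

Consider a map from $[w]\times\{0,\dots,n\}^r\times\{0,\dots,Q-1\}^r$ to $\mathbb R^d$ that depends only on the parameters. Call it **faithful** if it has the following two properties.

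- **(F1)** Any two records of the same player are mapped within distance $\lambda$.
- **(F2)** In a copy that does not wrap, records of different players are mapped within distance $\lambda$ exactly when their levels are equal and at most $r$.

**Lemma B.1.** *Under a faithful map, every net of one copy has at most $w$ points. If the copy does not wrap, then every net has $w$ points when $b=1$, and at most $r$ points when $b=0$.*

*Proof.* By (F1), a net has at most one point from each player. Suppose that the copy does not wrap.

If $b=0$, all levels are at most $r$. By (F1) and (F2), a net has at most one point of each level.

If $b=1$, each player has a point of level $r+1$. By (F2), that point is farther than $\lambda$ from every point of the other players. By maximality, a net must contain a point of each player. ∎

### B.2 A faithful map in dimension $16w$

**Lemma B.2.** *There are an integer $R=N^{O(1)}$ and a faithful map into $\mathbb R^{15w}\times\mathbb R^w$, with $\lambda=\sqrt2R$, such that every image has norm at most $R$ and coordinates in $\frac1{4R}\mathbb Z$. The images of player $p$ lie within $\lambda/(8N)$ of $c_p=(0,Re_p)$.*

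*Proof.* We first express (F2) as the sign of a polynomial, and then convert that sign into a distance.

*Step 1: the polynomial.* Put $D=2Q$ and $B=29D^4$. Encode a record by the two integers
$$u=\sum_{i=1}^ry_iB^{r-i},\qquad s=\sum_{i=1}^r\sigma_iB^{r-i}.$$
For records $\xi=(p,y,\sigma)$ and $\xi'=(q,y',\sigma')$ with $p\ne q$, define
$$A=(p-q)u-(s-s'),\qquad A'=(p-q)u'-(s-s'),$$
$$F(\xi,\xi')=48D^4(AA')^2-(u-u')^4-1.$$
Exchanging the records replaces $(A,A')$ by $(-A',-A)$, so $F$ is symmetric. We claim that, in a copy that does not wrap, $F\ge1$ if the levels are equal and at most $r$, and $F\le-1$ otherwise.

If both levels are $r+1$, then (1) gives $A=A'=u-u'=0$, so $F=-1$.

Otherwise, let $j\le r$ be the smaller level and put $V=B^{r-j}$. Expand $A$, $A'$ and $u-u'$ in the powers $B^{r-i}$. All coefficients are integers of absolute value at most $wn+Q\le D$. By (1), the coefficients for $i\le j$ are respectively
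$$(p-q)(y_i-z_i),\qquad(p-q)(y'_i-z_i),\qquad y_i-y'_i.$$
They vanish for $i<j$ and have absolute value at most $D/2$ for $i=j$. The terms with $i>j$ contribute at most $DV/(B-1)\le V/(28D^3)$ in absolute value.

Each of the three quantities therefore has absolute value at most $DV$. Its absolute value is at least $V/2$ if its $j$th coefficient is nonzero, and at most $V/(28D^3)$ if that coefficient is zero.

If both levels equal $j$, the $j$th coefficients of $A$ and $A'$ are nonzero, so
$$F\ge3D^4V^4-D^4V^4-1\ge1.$$
If the levels differ, one of those two coefficients is zero and $y_j\ne y'_j$, so
$$F\le\tfrac{48}{784}V^4-\tfrac1{16}V^4-1\le-1.$$
This proves the claim.

*Step 2: inner products.* Let $\psi(\xi)\in\mathbb Z^{15}$ list the monomials in $(u,s)$ of degree at most four. For fixed $p$ and $\xi'$, the function $F$ is an integer polynomial in $(u,s)$ of degree at most four. Hence
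$$F(\xi,\xi')=\langle\psi(\xi),\phi_p(\xi')\rangle$$
for a vector $\phi_p(\xi')\in\mathbb Z^{15}$. Since $u,s\le B^r=N^{O(1)}$, some integer $W=N^{O(1)}$ bounds the norms of all these vectors. Put $\Gamma=wW^2$ and $\Lambda=2\Gamma W$.

For a record $\xi$ of player $p$, define $\Phi(\xi)\in(\mathbb Z^{15})^w$ to have $\Gamma\psi(\xi)$ in block $p$, and $\phi_q(\xi)$ in each block $q\ne p$. Then $\|\Phi(\xi)\|\le\Lambda$.

For records of players $p\ne q$, blocks $p$ and $q$ each contribute $\Gamma F$ to the inner product. The other blocks contribute at most $wW^2=\Gamma$ in total absolute value. Thus $\langle\Phi(\xi),\Phi(\xi')\rangle$ is at least $1$ when $F\ge1$, and at most $-1$ when $F\le-1$.

*Step 3: distances.* Put $R=16\Lambda N$. Let $h(\xi)$ be $\sqrt{R^2-\|\Phi(\xi)\|^2}$ rounded down to a multiple of $1/(4R)$, and map $\xi$ to
$$x(\xi)=(\Phi(\xi),\,h(\xi)e_p).$$
Then $R^2-\frac12\le\|x(\xi)\|^2\le R^2$. For records of different players,
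$$\|x(\xi)-x(\xi')\|^2+2\langle\Phi(\xi),\Phi(\xi')\rangle\in[\lambda^2-1,\lambda^2].$$
Together with Steps 1 and 2, this proves (F2).

Finally, $R-h(\xi)\le\Lambda^2/R+1/(4R)\le\Lambda$. Hence $\|x(\xi)-c_p\|\le2\Lambda\le\lambda/(8N)$, which also proves (F1). ∎

### B.3 Proof of Theorem 3.1

Given $m$ independent copies of the game, each player maps its records by Lemma B.2. Translate copy $c$ by $4Rc$ along the first axis. The copies then lie in balls of radius $R$ at mutual distances greater than $\lambda$. By Lemma B.1 and $mw\le k$, the data are always $k$-bounded. Scaling by $4R$ makes all coordinates integers of $O(\log N)$ bits. If integrality is not required, we can scale to any given $\lambda$.

Divide the $P$ workers into $w$ groups, each of size at least $\lfloor P/w\rfloor\ge P/(2w)$. Each group has room for at least $N/(2w)\ge mn^r$ points. Player $p$ distributes its $mn^r$ points over group $p$ and fills the remaining places with duplicates of its own points. Duplicates do not change the nets.

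Each player simulates its group in the given protocol. The master answers $1$ for copy $c$ exactly when the output has more than $r$ centers in the ball of that copy. A net of the data restricts to a net of each copy. By Lemma B.1, each answer is therefore correct with probability at least $2/3-0.01>0.65$.

If the protocol has cost $S$, Lemma A.2 gives
$$n\le C_1r^4S/m+C_1r^5\log n.$$
We have $r^5\le(4n/C)^{5/6}$ and $\log n=O(n^{1/6})$. For large $C$, the last term is thus at most $n/2$. It follows that
$$S\ge\frac{mn}{2C_1r^4}\ge\frac{k(N/k)^{1/r}}{32\,C_1r^5}.\qquad∎$$

### B.4 Proof of Theorem 3.2

*Later iterations.* Use the same data. Centers stay in the ball of their copy, and points join only centers within distance $\lambda$. The copies therefore evolve separately.

Consider a copy that does not wrap. If $b=1$, it has $w$ centers after the first pass, and no center is ever removed.

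If $b=0$, it has at most $r<w$ clusters after the first pass. Some cluster then contains points of two players. Let $\gamma_p$ be the fraction of that cluster belonging to player $p$, so that $\max_p\gamma_p\le1-1/N$. For every $q$,
$$\Big\|c_q-\sum_p\gamma_pc_p\Big\|^2=R^2\Big(1-2\gamma_q+\sum_p\gamma_p^2\Big)\le\lambda^2\Big(1-\frac1{2N}\Big).$$
By Lemma B.2, the mean of this cluster is within $\lambda(1-\frac1{4N})+2\cdot\frac\lambda{8N}=\lambda$ of every point in the copy. The next pass therefore opens no center there. By induction, the copy always has at most $r$ centers. The decision rule of Section B.3 remains valid, and the bound follows.

*A relaxed threshold.* We construct a second faithful map. For records $\xi,\xi'$ of players $p<q$, put
$$\chi_j=\mathbf 1[\sigma_j+(q-p)y_j=\sigma'_j],\qquad\chi'_j=\mathbf 1[\sigma_j=\sigma'_j+(p-q)y'_j],$$
$$G=\sum_{j=1}^r(1-\chi_j)(1-\chi'_j)\prod_{i<j}\chi_i\chi'_i.$$
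Suppose that the copy does not wrap. For $j\le r$ up to the smaller level, (1) gives $\chi_j=\mathbf 1[y_j=z_j]$ and $\chi'_j=\mathbf 1[y'_j=z_j]$. All later terms of $G$ vanish. Thus $G=1$ if the levels are equal and at most $r$, and $G=0$ otherwise.

A product of equality tests is one equality test between tuples. Expanding each factor $(1-\chi_j)(1-\chi'_j)$ gives
$$G=\sum_{t=1}^{4r}\kappa_t\,\mathbf 1[f_t(\xi,q)=f'_t(\xi',p)],\qquad\kappa_t\in\{-1,1\}.$$
Each tuple has at most $2r$ integer entries of absolute value at most $2Q$, so there are $N^{O(1)}$ possible tuples. Assign them unit vectors $\nu(\cdot)$ whose pairwise inner products have absolute value at most $1/(16r)$. Normalized random sign vectors achieve this in dimension $O(r^2\log N)$, by Hoeffding's inequality and a union bound.

Let $\Phi$ have one block for each pair $p<q$ and each $t$. In that block, a record $\xi$ of player $p$ has $\kappa_t\nu(f_t(\xi,q))$, and a record $\xi'$ of player $q$ has $\nu(f'_t(\xi',p))$. Records of other players have zero there. Then $\|\Phi\|^2=4r(w-1)=4r^2$. For records of different players, $\langle\Phi(\xi),\Phi(\xi')\rangle$ is within $\frac14$ of $G$.

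Map a record $\xi$ of player $p$ to $(\Phi(\xi),4re_p)$, and put $\lambda^2=40r^2-\frac32$. The dimension is $O(r^5\log N)$. Squared distances within one player are at most $16r^2\le\lambda^2$. Between players, they are at most $\lambda^2$ when $G=1$, and at least $\lambda^2+1$ when $G=0$. The map is therefore faithful.

Since $(1+\frac1{100r^2})^2\lambda^2<\lambda^2+1$, a copy that does not wrap has no distance in the interval $(\lambda,(1+\frac1{100r^2})\lambda]$. Place the copies in balls more than $2\lambda$ apart. A valid output then restricts to an exact net of each such copy, and the argument of Section B.3 applies. ∎

## C Proof of the upper bounds for DP-means

### C.1 Proof of Proposition 3.3

Given the epoch of every point, the timestamp order within each epoch is uniform. We may therefore analyze Algorithm 1 as if the master scanned in timestamp order. It then opens exactly the centers of the serial pass in that order, which form a net.

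The first round has $N\tau_1=kg$ proposals in expectation.

For a point $x$, let $f_x(\tau)$ be the probability that the serial pass over the other points with timestamps at most $\tau$ opens no center within $\lambda$ of $x$. This function is nonincreasing, and $x$ becomes a center with probability $\int_0^1f_x$. Since $\tau_t-\tau_{t-1}\le g(\tau_{t-1}-\tau_{t-2})$ for $t\ge2$, the probability that $x$ is proposed after the first round is
$$\sum_{t=2}^r(\tau_t-\tau_{t-1})f_x(\tau_{t-1})\le g\int_0^1f_x.$$
Summing over $x$ gives at most $g$ times the expected number of centers, which is at most $gk$. ∎

### C.2 Proof of Proposition 3.4

Call a point uncovered if it is farther than $\lambda$ from every accepted center. With $P$ rounds, worker $p$ runs the serial pass on its points in round $p$ and sends only the centers that it opens.

1. In each round, every worker proposes one uncovered point if it has one, and the master accepts one proposal. There are at most $k$ acceptances before no uncovered point remains.

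2. Fix a maximal set of sites in $\mathbb R^d$ with pairwise distances greater than $\lambda/2$. Its Voronoi cells, with ties broken consistently, have radius at most $\lambda/2$. By a volume bound, at most $9^d$ sites lie within $2\lambda$ of any site, counting itself. Color the sites with $9^d$ colors so that sites of one color are more than $2\lambda$ apart. Points in different cells of one color are then more than $\lambda$ apart.

   Use one round per color. Each worker proposes one uncovered point from each cell of that color in which it has one. The master accepts one proposal per cell, which covers the cell. Each center accounts for at most $P$ proposals.

3. Each worker sends one point from each cluster that it meets, and the master keeps one point per cluster.

4. Assume $P\ge2$. View the partition as coming from a random order, with the first $M=N/P$ points at worker 1. That worker sends the centers of its serial pass. In the second round, all uncovered points are sent, and the master completes the net.

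   Let $\pi_i$ be the probability that the last point in the order is uncovered after the first $i$ points. It is nonincreasing in $i$. By symmetry, the same probability applies to every position after $i$. Hence $M\pi_M\le\sum_{i=0}^{M-1}\pi_i\le k$. The expected number of points sent is at most $k+(N-M)k/M=Pk$. ∎

## D Proof of the one-round bound for OFL (Theorem 3.5)

*Correctness.* After serial OFL processes $x_j$, the ball of radius $\rho_j$ about $x_j$ contains a center, whether or not $x_j$ was opened. If $j<i$ and $\|x_i-x_j\|+\rho_j\le\rho_i$, that center also lies in the ball of $x_i$. Thus Algorithm 2 discards only points that serial OFL does not open. Removing such points changes no other decision.

*Number of proposals.* Scale so that $\lambda=1$, and put $M=N/P$. Assign each point to a nearest member of $\mathcal C$. Fix a worker and a center $c\in\mathcal C$. List that worker's points assigned to $c$, in order, as $x_1,x_2,\dots$. There are at most $M$ of them. Define
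$$\delta_i=\|x_i-c\|,\qquad\eta_i=\min\Big(4,\ \min_{j<i}(\delta_j+\rho_j)\Big),$$
with $\eta_1=4$.

The point $x_i$ is proposed only if $\rho_i<\delta_i+\eta_i$. This is automatic when $\eta_i=4$, and otherwise it follows from the triangle inequality. Given the earlier radii, the probability of a proposal is therefore at most
$$(\delta_i+\eta_i)^2\le25\max(\delta_i,\eta_i/4)^2.$$
There are three cases, each determined by the earlier radii.

- If $\delta_i>\eta_i/4$, the bound is $25\delta_i^2$.
- If $\delta_i\le\eta_i/4\le M^{-1/2}$, the bound is at most $25/M$. These steps contribute at most $25$ in total.
- Otherwise, the bound is $25$ times the conditional probability that $\rho_i\le\eta_i/4$. On that event, $\eta_{i+1}\le\eta_i/2$. The sequence $\eta_i$ is nonincreasing and starts at $4$, so it can halve from a value above $4M^{-1/2}$ at most $1+\frac12\log_2M$ times. These steps contribute at most $25(1+\frac12\log_2M)$ in expectation.

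The expected number of proposals from this list is thus at most $25\big(\sum_i\delta_i^2+2+\frac12\log_2M\big)$. Summing over the $P|\mathcal C|$ lists proves the theorem. ∎
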